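\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\cf}{\mathcal F}
\newcommand{\cn}{\mathcal N}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Asymptotic normality of randomly truncated stochastic algorithms with arbitrary gains: a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the gain sequences for which randomly truncated stochastic algorithms are asymptotically normal. The gains are only assumed to tend to zero and to have an infinite sum. We give two explicit conditions linking the gains, the spectrum of the Jacobian at the root and the modulus of differentiability at that point. They imply a central limit theorem under local assumptions. For a symmetric Jacobian they are also necessary: if one of them fails, there is a strongly convex problem with the same modulus for which no linear normalisation has a standard normal limit. As consequences, we characterise the gains for which differentiability is enough, and the moduli for which the nonlinearity puts no restriction on the gains.
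\end{abstract}

\section{Introduction}

When a function $u$ can only be observed with noise, its root $x^\star$ may be approximated by the recursion of \citet{RM},
\begin{equation}\label{eq:rm}
X_{n+1}=X_n-\gamma_{n+1}u(X_n)-\gamma_{n+1}\delta M_{n+1}.
\end{equation}
Here $(\delta M_n)_n$ is the noise and $(\gamma_n)_n$ is a sequence of gains chosen by the user. This recursion may explode if $u$ grows quickly. \citet{CZ} stabilised it by restarting it whenever it leaves a compact set, which is enlarged at each restart.

The question addressed here is which gains lead to a Gaussian error. Improving on \citet{Chen}, \citet{Lelong} proved a central limit theorem (CLT) for the truncated algorithm under local assumptions on the noise. In his theorem, $u$ has a symmetric positive definite derivative $A$ at $x^\star$, and $\gamma_n=\gamma(n+1)^{-\alpha}$ with $1/2<\alpha\le1$. For $\alpha=1$ it requires $2\gamma\lambda>1$, where $\lambda$ is the smallest eigenvalue of $A$. \citet{Fort} treated Markovian noise and multiple targets, for $u$ of class $C^2$ and square summable gains such that $\gamma_n^{-1}\log(\gamma_{n-1}/\gamma_n)$ converges. The borderline harmonic gain, $2\gamma\lambda=1$, was studied by \citet{MR}, \citet{Renlund} and \citet{Zhang}. \citet{SZ} gave sufficient conditions for the asymptotic linearity of truncated procedures with random matrix gains. The work closest to ours is that of \citet{LXY}. For strongly convex problems with a H\"older remainder, they allow gains which are non-increasing up to a constant factor and do not decay too fast.

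We consider all deterministic positive gains such that
\begin{equation}\label{eq:gains}
\gamma_n\to0,\qquad t_n:=\gamma_1+\dots+\gamma_n\to\infty ,
\end{equation}
and we obtain a condition which, for symmetric $A$, is both necessary and sufficient for the CLT to hold over a given smoothness class. In this generality the error need not be of order $\sqrt{\gamma_n}$. Its coordinates may have very different sizes, and it may depend on noise from the remote past. Splitting the error into a linear part and a remainder is classical; see \citet{Fort} or \citet{Zhang}. The main new ingredient is a pathwise bound (Lemma~\ref{lem:path}), which controls the remainder without any regularity of the gains.

Section~\ref{sec:clt} describes the algorithm and states the criterion (Theorems~\ref{thm:suff} and~\ref{thm:nec}) with two corollaries. In Section~\ref{sec:discussion} we compare it with earlier conditions and work out an example. The theorems are proved in Section~\ref{sec:proofs}. The computations which involve only the gains, including the proofs of the corollaries, are in the Appendix.

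\section{A CLT for arbitrary gain sequences}\label{sec:clt}

Let $u:\R^d\to\R^d$ be measurable. Let $(K_j)_{j\ge0}$ be compact sets covering $\R^d$, each contained in the interior of the next. On a space with a filtration $(\cf_n)_n$, we are given an $\cf_0$-measurable $X_0$ and martingale increments $(\delta M_n)_n$. Starting from $\sigma_0=0$, the algorithm is
\begin{equation}\label{eq:algo}
\begin{aligned}
X_{n+\frac12}&=X_n-\gamma_{n+1}u(X_n)-\gamma_{n+1}\delta M_{n+1},\\
(X_{n+1},\sigma_{n+1})&=
\begin{cases}
(X_{n+\frac12},\sigma_n)&\text{if }X_{n+\frac12}\in K_{\sigma_n},\\
(X_0,\sigma_n+1)&\text{otherwise.}
\end{cases}
\end{aligned}
\end{equation}
The gains satisfy \eqref{eq:gains} throughout, and $t_0=0$.

\subsection{Hypotheses}

Transposition is denoted by a prime. A \emph{modulus} is a bounded, continuous, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$ and satisfies, for some $\beta\ge1$,
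\[
\omega(cr)\le c^\beta\omega(r)\qquad(c\ge1,\ r\ge0).
\]
We write $\phi(r)=r\omega(r)$. The first three hypotheses concern the algorithm; $\eta$ and $L$ are positive constants.
\begin{description}
\item[(H1)] $X_n\to x^\star$ in probability.
\item[(H2)] There is a real matrix $A$, diagonalisable over $\mathbb C$ and with eigenvalues of positive real part, such that
\[
|u(x)-A(x-x^\star)|\le L\,\phi(|x-x^\star|)\qquad\text{for }|x-x^\star|\le\eta .
\]
\item[(H3)] Let $\xi_n=\delta M_n\ind{|X_{n-1}-x^\star|\le\eta}$. The sequence $(|\xi_n|^2)_n$ is uniformly integrable, and $\E(\xi_n\xi_n'|\cf_{n-1})$ converges in probability to a deterministic positive definite matrix $\Sigma$.
\end{description}
Let $\Lambda$ be the set of real parts of the eigenvalues of $A$, and let $\lambda=\min\Lambda$. For $\mu\in\Lambda$ and $1\le k\le n$, set
\[
s_n(\mu)=\Big(\sum_{j=1}^n\gamma_j^2\e^{2\mu t_j}\Big)^{1/2},\qquad
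w_{n,k}(\mu)=\frac{\gamma_k\e^{\mu t_k}}{s_n(\mu)},\qquad
s_n=s_n(\lambda),\qquad a_n=\e^{-\lambda t_n}s_n .
\]
The last two hypotheses are deterministic.
\begin{description}
\item[(H4)] For all $\mu\in\Lambda$, $\ \max_{k\le n}w_{n,k}(\mu)\to0$.
\item[(H5)] For all $\mu\in\Lambda$, $\ D_n(\mu):=\sum_{k=1}^nw_{n,k}(\mu)\,\phi(a_k)\to0$.
\end{description}

\begin{rem}\label{rem:hyp}\emph{Meaning of the hypotheses.}
\begin{enumerate}
\item (H1) is implied by the conclusion \eqref{eq:clt} below, so it cannot be weakened. Under the assumptions of \citet{Lelong} the convergence is almost sure, by \citet{Lelong08}.
\item If $u(x^\star)=0$ and $u$ has derivative $A$ at $x^\star$, the inequality in (H2) holds for some concave modulus. Thus (H2) only measures the smoothness of $u$ at the root.
\item (H3) holds under the local moment condition of order $2+\rho$ and the bracket condition of \citet{Lelong}. By (H1), it remains true when $\eta$ is decreased.
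\item In the linearised algorithm, the error has size $a_n$, and $w_{n,k}(\mu)$ is the relative weight of the $k$th noise term in a direction contracted at rate $\mu$. So (H4) is Feller's negligibility condition. For non-increasing gains it reduces to $\sum_n\gamma_n^2\e^{2\lambda t_n}=\infty$, by Proposition~\ref{prop:elem}. Hypothesis (H5) applies the same weights to the linearisation errors.
\end{enumerate}
\end{rem}

\subsection{Main results}

We normalise the error with the matrix
\[
V_n=\sum_{k=1}^n\gamma_k^2\,\e^{-(t_n-t_k)A}\,\Sigma\,\e^{-(t_n-t_k)A'} .
\]

\paragraph{Sufficiency}
\begin{thm}\label{thm:suff}
Under (H1) to (H5),
\begin{equation}\label{eq:clt}
V_n^{-1/2}(X_n-x^\star)\xrightarrow[n\to\infty]{\mathcal L}\cn(0,I).
\end{equation}
\end{thm}

\paragraph{Necessity}
\begin{thm}\label{thm:nec}
Let $A$ and $\Sigma$ be symmetric positive definite, let $\omega$ be a modulus, and suppose that the gains violate (H4) or (H5). Then there is an algorithm \eqref{eq:algo} which satisfies (H1) to (H3) with these data, and for which $T_n(X_n-x^\star)$ does not converge in law to $\cn(0,I)$ for any deterministic matrices $T_n$. In this algorithm, $u$ is the Lipschitz gradient of a strongly convex function, and the noise is i.i.d.\ and bounded.
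\end{thm}

\paragraph{Two consequences}
Fix symmetric positive definite matrices $A$ and $\Sigma$. We call a gain sequence \emph{admissible for $\omega$} if \eqref{eq:clt} holds for every algorithm satisfying (H1) to (H3). By the two theorems, admissibility is equivalent to (H4) and (H5).

The first corollary gives the exact range of gains when, as in \citet{Lelong}, $u$ is only known to be differentiable at $x^\star$. Put $s(t)^2=\sum_{k:\,t_k\le t}\gamma_k^2\e^{2\lambda t_k}$.

\begin{cor}\label{cor:diff}
The gains are admissible for every modulus if and only if
\begin{equation}\label{eq:U}
\frac{\gamma_n}{a_n}\to0\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{s(t+T)}{s(t)}>1\ \text{ for some }T>0 .
\end{equation}
The first condition is automatic for non-increasing gains.
\end{cor}

The second gives the exact smoothness under which the nonlinearity imposes no restriction.

\begin{cor}\label{cor:all}
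Let $\kappa=\max\Lambda/\lambda$ be the condition number of $A$. All gains satisfying (H4) are admissible for $\omega$ if and only if
\begin{equation}\label{eq:dini}
\int_0^1\frac{\omega(r)}{r^{\kappa}}\,dr<\infty .
\end{equation}
If the integral diverges, some non-increasing square summable gains satisfy (H4) and are not admissible.
\end{cor}

\begin{rem}
In dimension one, \eqref{eq:dini} is Dini's condition. Under it, non-increasing gains are admissible exactly when $\sum_n\gamma_n^2\e^{2\lambda t_n}=\infty$. In any dimension, for $\omega(r)=\min(r^p,1)$, condition \eqref{eq:dini} reads $\kappa<1+p$. A relation of the same kind between smoothness and spectrum appears in the linearisation of contractions; see \citet{Sternberg}.
\end{rem}

\subsection{Discussion of the conditions on the gains}\label{sec:discussion}

In this subsection $A$ is symmetric. Suppose that, for some $h<2\lambda$,
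\begin{equation}\label{eq:slow}
C^{-1}\gamma_n\le\gamma_k\le C\gamma_n\e^{h(t_n-t_k)}\qquad(k\le n).
\end{equation}
Then $a_n^2\asymp\gamma_n$ and $s_k^2/s_n^2\le C'\e^{-(2\lambda-h)(t_n-t_k)}$, so \eqref{eq:U} holds. The gains of \citet[Theorem~3.1]{LXY} satisfy \eqref{eq:slow}, and so do those of \citet{Lelong}. Neither inequality in \eqref{eq:slow} is needed in our theorem. For instance, after a long stretch at a constant gain $g$, (H4) allows the gain to jump to any value $o(\sqrt g)$.

To recover Lelong's covariances, let $h=\lim(1/\gamma_n-1/\gamma_{n-1})$, which is $0$ if $\alpha<1$ and $1/\gamma$ if $\alpha=1$. For $c>h$, the increments of $\gamma_k\e^{ct_k}$ are equivalent to $(c-h)\gamma_k^2\e^{ct_k}$. Summing them gives, in an orthonormal eigenbasis of $A$ with eigenvalues $\lambda_i$,
\[
(V_n)_{ij}/\gamma_n\longrightarrow\Sigma_{ij}/(\lambda_i+\lambda_j-h).
\]
Theorem~\ref{thm:suff} therefore contains Theorems~2.1 and~2.2 of \citet{Lelong}. It does not use his assumption that $x^\star$ stays away from the boundaries of the $K_j$; this assumption is also absent from \citet{Fort}. For the borderline harmonic gain, $a_n^2\asymp(\log n)/n$ and (H5) holds when $\omega(r)\log(1/r)\to0$, in agreement with the one-dimensional condition of \citet{Renlund}.

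Let us now look at piecewise constant gains with large drops, which violate \eqref{eq:slow}. Take $\omega(r)=\min(r,1)$, which covers all $u$ of class $C^2$, and assume $\kappa>2$. Let the gain take values $g_1>g_2>\cdots$, tending to $0$, on successive stages. With a constant gain $g$, both $\e^{-\mu t_n}s_n(\mu)$ and $D_n(\mu)$ tend to limits of order $\sqrt g$. We take each stage long enough for these quantities to end within a factor $2$ of their limits, and for $s_n$ to double. Then (H4) holds. When $t_n$ has increased by $t$ since a drop from $g$ to $\tilde g$, we have $\e^{-\mu t_n}s_n(\mu)\asymp\sqrt g\,\e^{-\mu t}+\sqrt{\tilde g}$, and therefore
\[
\sqrt g+D_n(\mu)\asymp\sqrt g+\frac{g\int_0^t\e^{-\mu(t-\tau)-2\lambda\tau}\,d\tau}{\sqrt g\,\e^{-\mu t}+\sqrt{\tilde g}} .
\]
The maximum over $t$ and $\mu$ is of order $\sqrt g\,(g/\tilde g)^{1/2-1/\kappa}$. This order is reached for $\mu=\kappa\lambda$ and $\e^{2\mu t}\asymp g/\tilde g$. Hence these gains are admissible if and only if
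\[
g_p^{(2\kappa-2)/(\kappa-2)}=o(g_{p+1}).
\]
After a larger drop, a fast coordinate contracts so much that the square of a slow coordinate is no longer negligible in comparison. More smoothness would not help, since for this $\omega$ the function built in the proof of Theorem~\ref{thm:nec} is a polynomial near $x^\star$.

\section{Proofs of Theorems \ref{thm:suff} and \ref{thm:nec}}\label{sec:proofs}

Both theorems rest on five lemmas. We state them, deduce the theorems, and prove the lemmas in Section~\ref{sec:lemmas}. The letter $C$ denotes deterministic constants which may change from line to line.

\subsection{Technical lemmas}

We assume (H1) to (H4) in all the lemmas, and take $x^\star=0$. A linear change of coordinates preserves the hypotheses, up to the values of $L$ and $\eta$, and multiplies $V_n^{-1/2}X_n$ by an orthogonal matrix. We may thus assume that $A=B+J$, where $B$ is symmetric with spectrum $\Lambda$, $J$ is skew-symmetric, and $BJ=JB$. Set
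\[
C_0=\max(4\sqrt d,\,8L),\qquad\varepsilon=\frac{\lambda}{4C_0},\qquad\bar\omega=\min(\omega,\varepsilon),
\]
and decrease $\eta$ so that $\omega(\eta)\le\varepsilon$. Let $\rho(x)=(u(x)-Ax)\ind{|x|\le\eta}$. For all $x$ and all large $k$,
\begin{equation}\label{eq:contr}
|\rho(x)|\le L|x|\,\bar\omega(|x|)\le\tfrac\lambda4|x|,\qquad\|I-\gamma_kA\|\le1-\tfrac34\lambda\gamma_k .
\end{equation}
For $m\ge1$, define an untruncated process by $Y^m_m=X_m\ind{|X_m|\le\eta}$ and
\[
Y^m_k=(I-\gamma_kA)Y^m_{k-1}-\gamma_k\rho(Y^m_{k-1})-\gamma_k\xi_k\qquad(k>m).
\]
Write $\Gamma_{m,n}=\sum_{k=m+1}^n\gamma_k^2$. A \emph{window} is a deterministic sequence $m=m(n)\le n$ such that $m\to\infty$ and $\Gamma_{m,n}\to0$.

\begin{lemma}\label{lem:loc}
For any window, with probability tending to one, $X_k=Y^m_k$ and $|X_k|\le\eta$ for all $m\le k\le n$.
\end{lemma}

\begin{lemma}\label{lem:window}
Let $b=2\beta+2$. There is a window such that $W_n=1+|X_m|/a_m$ satisfies $W_n^{2b}\,s_m/s_n\to0$ in probability. In particular, $s_m/s_n\to0$.
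\end{lemma}

We fix this window and write $Y_k=Y^m_k$. For $m\le k\le n$, let
\[
Q_k=\prod_{j=k+1}^n\e^{\gamma_jA}(I-\gamma_jA).
\]
Both $Y_k$ and $Q_k$ also depend on $n$. We have $\|Q_k-I\|\le\e^{C\Gamma_{m,n}}-1\to0$. We only consider $n$ so large that $\|Q_k-I\|\le1/2$ and $\e^{\lambda\gamma_k}\le2$ for $m\le k\le n$. Since $Q_k(I-\gamma_kA)=\e^{-\gamma_kA}Q_{k-1}$,
\begin{equation}\label{eq:duhamel}
Q_kY_k=\e^{-(t_k-t_m)A}Q_mY_m-\sum_{j=m+1}^k\gamma_j\e^{-(t_k-t_j)A}Q_j\big(\xi_j+\rho(Y_{j-1})\big).
\end{equation}
Let $Z_n$ be the right-hand side for $k=n$ with the terms $\rho(Y_{j-1})$ removed. As $Q_n=I$,
\begin{equation}\label{eq:split}
Y_n=Z_n-\sum_{k=m+1}^n\gamma_k\e^{-(t_n-t_k)A}Q_k\,\rho(Y_{k-1}).
\end{equation}

\begin{lemma}\label{lem:linear}
The matrices $G_{n,k}=\gamma_kV_n^{-1/2}\e^{-(t_n-t_k)A}$ satisfy $\|G_{n,k}\|\le C\max_{\mu\in\Lambda}w_{n,k}(\mu)$. Moreover, $V_n^{-1/2}Z_n$ converges in law to $\cn(0,I)$.
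\end{lemma}

\begin{lemma}\label{lem:path}
Assume $D_n(\lambda)\to0$. For each large $n$ there are random variables $0\le H_{m+1}\le\dots\le H_n$ such that, for $m<k\le n$,
\[
\E H_k\le C\sqrt{s_k}\qquad\text{and}\qquad|Y_{k-1}|\le C\,a_k\,\frac{W_n^2s_m+H_k^2}{s_k}.
\]
\end{lemma}

\begin{lemma}\label{lem:rest}
Let $\mu\in\Lambda$. If $D_n(\lambda)\to0$ and $D_n(\mu)\to0$, then
\[
R_n(\mu):=\sum_{k=m+1}^nw_{n,k}(\mu)\,\phi(|Y_{k-1}|)\longrightarrow0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
By \eqref{eq:split} and the bound on $G_{n,k}$, we have $|V_n^{-1/2}(Y_n-Z_n)|\le C\sum_{\mu\in\Lambda}R_n(\mu)$. This tends to zero in probability by Lemma~\ref{lem:rest}. Lemma~\ref{lem:linear} then gives the limit of $V_n^{-1/2}Y_n$, and $\P(X_n=Y_n)\to1$ by Lemma~\ref{lem:loc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
\textbf{Step 1: the algorithm.} Let $v$ be a unit eigenvector of $A$, whose eigenvalue $\mu$ will be chosen below. Set
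\[
\psi(x)=(v\cdot x)\int_0^{|x|}\omega(r)\,dr,\qquad u(x)=Ax-c\nabla\psi(x),\qquad c\ge0 .
\]
Then $\nabla\psi(x)=v\int_0^{|x|}\omega+\omega(|x|)(v\cdot x)x/|x|$. As $\omega(r)\ge(r/|x|)^\beta\omega(|x|)$ for $r\le|x|$,
\begin{equation}\label{eq:psi}
|\nabla\psi(x)|\le2\phi(|x|),\qquad v\cdot\nabla\psi(x)\ge\frac{\phi(|x|)}{\beta+1}.
\end{equation}
The function $\omega$ is bounded and locally Lipschitz on $(0,\infty)$, with $r\omega'(r)\le\beta\omega(r)$ almost everywhere. Hence $\nabla\psi$ is Lipschitz. For small $c$, $u$ is therefore the Lipschitz gradient of a strongly convex function, and $|x-\gamma_ku(x)|\le(1-\lambda\gamma_k/2)|x|$ for all $x$ and all large $k$.

Take $X_0=0$ and $\delta M_k=\Sigma^{1/2}\zeta_k$, with $\zeta_k$ independent and uniform on $\{-1,1\}^d$. For large $k$, the sequence \eqref{eq:rm} satisfies
\[
|X_k|\le(1-\tfrac\lambda2\gamma_k)|X_{k-1}|+C\gamma_k,\qquad
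\E|X_k|^2\le(1-\tfrac\lambda2\gamma_k)\E|X_{k-1}|^2+C\gamma_k^2 .
\]
So it is bounded by a constant and tends to $0$ in $L^2$. If $K_0$ is large enough it coincides with \eqref{eq:algo}, and (H1) to (H3) hold.

Suppose, for a contradiction, that $T_nX_n\to\cn(0,I)$. By compactness of the sphere, $e_n\cdot T_nX_n\to\cn(0,1)$ for any unit vectors $e_n$. Thus $T_n$ is invertible for large $n$. Taking $e_n$ proportional to $(T_n')^{-1}v$, we find that
\begin{equation}\label{eq:mult}
\text{some positive deterministic multiples of }v\cdot X_n\text{ converge in law to }\cn(0,1).
\end{equation}

\textbf{Step 2: (H4) fails.} Take $c=0$ and an eigenvalue $\mu$ for which (H4) fails. Then
\[
v\cdot X_n=-\sum_{k=1}^nc_{n,k}\,v\cdot\delta M_k,\qquad c_{n,k}=\gamma_k\prod_{j=k+1}^n(1-\mu\gamma_j).
\]
Let $\bar c_n=(\sum_kc_{n,k}^2)^{1/2}$. Normalised to have variance one, $v\cdot X_n$ is a Rademacher sum, so each of its moments is bounded in $n$. Its fourth moment is $3-c'\sum_k(c_{n,k}/\bar c_n)^4$, with a constant $c'>0$. Its subsequential limits have variance one, and by \eqref{eq:mult} they are centred Gaussian. So the fourth moment tends to $3$, and $\max_k|c_{n,k}|/\bar c_n\to0$.

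Since $|1-\mu\gamma_j|\le\e^{-\mu\gamma_j}$ for large $j$, we have $\bar c_n\le C\e^{-\mu t_n}s_n(\mu)$. Hence $w_{n,n}(\mu)\le Cc_{n,n}/\bar c_n\to0$. If $s_n(\mu)$ were bounded, $\sum\gamma_j^2$ would be finite. For a fixed large $k$, $\e^{\mu t_n}c_{n,k}$ would then have a positive limit, contradicting $c_{n,k}/\bar c_n\to0$. Thus $s_n(\mu)\to\infty$. By Proposition~\ref{prop:elem}(iii), (H4) holds for $\mu$, a contradiction.

\textbf{Step 3: (H4) holds and (H5) fails.} Take $c>0$ small, and let $\mu$ be the smallest eigenvalue such that $D_n(\mu)\not\to0$. We have $v'V_nv=(v'\Sigma v)\,\e^{-2\mu t_n}s_n(\mu)^2$, and $Q_kv=q_kv$ with $1/2\le q_k\le3/2$. By \eqref{eq:split} and Lemma~\ref{lem:loc}, with probability tending to one,
\begin{equation}\label{eq:coord}
\frac{v\cdot X_n}{\sqrt{v'V_nv}}=U_n+P_n,\qquad
P_n=\frac{c}{\sqrt{v'\Sigma v}}\sum_{k=m+1}^nw_{n,k}(\mu)\,q_k\;v\cdot\nabla\psi(X_{k-1}).
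\end{equation}
Here $U_n=v\cdot Z_n/\sqrt{v'V_nv}$ converges in law to $\cn(0,1)$ by Lemma~\ref{lem:linear}, and $P_n\ge0$ by \eqref{eq:psi}.

By \eqref{eq:mult}, $\tau_n(U_n+P_n)\to\cn(0,1)$ for some $\tau_n>0$. Let $\Phi$ be the standard normal distribution function; convergence to $\Phi$ is uniform. From $\P(U_n+P_n\le x)\le\P(U_n\le x)$ we get $\Phi(\tau_nx)\le\Phi(x)+o(1)$. The choices $x=\pm1$ force $\tau_n\to1$. Hence $\E[\arctan(U_n+P_n)-\arctan U_n]\to0$. Since $P_n\ge0$ and $(U_n)_n$ is tight, $P_n\to0$ in probability.

We claim that the coordinate of $X_n/a_n$ along some eigenvector of $\lambda$ has a non-degenerate normal limit. If $\mu=\lambda$, we have just proved it. If $\mu>\lambda$, then $D_n(\lambda)\to0$, and the claim follows from \eqref{eq:split} and Lemmas~\ref{lem:loc}, \ref{lem:linear} and~\ref{lem:rest}, the last one applied to $\lambda$. Also $a_k/a_{k-1}\to1$ by (H4). So there is $p>0$ such that $\P(|X_{k-1}|\ge a_k)\ge p$ for large $k$.

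Let $\tilde D_n=\sum_{k=m+1}^nw_{n,k}(\mu)\phi(a_k)$, and let $S_n$ be the same sum restricted to those $k$ for which $|X_{k-1}|\ge a_k$. Then $0\le S_n\le\tilde D_n$ and $\E S_n\ge p\tilde D_n$, so $\P(S_n\ge p\tilde D_n/2)\ge p/2$. But $S_n\le CP_n$ by \eqref{eq:psi} and \eqref{eq:coord}. Therefore $\tilde D_n\to0$. Finally, Proposition~\ref{prop:elem}(ii) gives
\[
D_n(\mu)\le\tilde D_n+\frac{s_m}{s_n}D_m(\mu).
\]
As $s_m/s_n\to0$, this shows by induction that $D_n(\mu)$ is bounded, and then that it tends to zero. This contradicts the choice of $\mu$.
\end{proof}

\subsection{Proofs of the lemmas}\label{sec:lemmas}

\subsubsection{Proof of Lemma \ref{lem:loc}}

Let $S_k=\sum_{j=m+1}^k\gamma_j\xi_j$ and $S^*=\max_{m\le k\le n}|S_k|$. By Doob's inequality, $\E (S^*)^2\le C\Gamma_{m,n}\to0$. The process $\hat Y_k=Y^m_k+S_k$ satisfies
\[
\hat Y_k=(I-\gamma_kA)\hat Y_{k-1}+\gamma_kAS_{k-1}-\gamma_k\rho(Y^m_{k-1}).
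\]
By \eqref{eq:contr}, $|\hat Y_k|\le(1-\lambda\gamma_k/2)|\hat Y_{k-1}|+C\gamma_kS^*$. Hence $\max_{m\le k\le n}|Y^m_k|\le|X_m|+CS^*$, which tends to zero in probability.

Choose $j_0$ such that $K_{j_0}$ contains the ball $\{|x|\le\eta\}$. On each path there are at most $j_0$ truncations from a set $K_j$ with $j<j_0$. So, with probability tending to one, none of them occurs after time $m$, $|X_m|\le\eta$, and $|Y_k^m|\le\eta$ for $m\le k\le n$. On this event, $X_m=Y^m_m$. If $X_{k-1}=Y^m_{k-1}$, then $X_{k-\frac12}=Y^m_k\in K_{j_0}$, so there is no truncation and $X_k=Y^m_k$. The lemma follows by induction.\qed

\subsubsection{Proof of Lemma \ref{lem:window}}

Suppose first that $\sum\gamma_k^2<\infty$. By (H4), $s_n\to\infty$. For each fixed $m$, $(1+|X_m|/a_m)^{2b}s_m/s_n$ thus tends to zero almost surely. It suffices to let $m$ tend to infinity slowly enough.

Suppose now that $\sum\gamma_k^2=\infty$, and fix $\delta>0$. For large $n$, let $p$ and $q$ be the largest indices such that $\Gamma_{p,n}\ge3\delta$ and $\Gamma_{q,n}\ge\delta$. As $n\to\infty$, we have $p\to\infty$, $\Gamma_{p,n}\to3\delta$ and $\Gamma_{p,q}\to2\delta$. Let $\nu_k=\E|Y^p_k|^2$. By \eqref{eq:contr}, (H3) and the definition of $a_k$,
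\[
\nu_k\le(1-\tfrac\lambda2\gamma_k)\nu_{k-1}+C\gamma_k^2,\qquad
a_k^2\ge(1-2\lambda\gamma_k)a_{k-1}^2+\gamma_k^2 .
\]
Summing these inequalities gives
\[
\frac\lambda2\sum_{k=p+1}^{q}\gamma_k\nu_{k-1}\le\nu_p+C\Gamma_{p,q},\qquad
2\lambda\sum_{k=p+1}^{q}\gamma_ka_{k-1}^2\ge\Gamma_{p,q}-a_q^2 .
\]
Now $\nu_p\to0$ by (H1), and $a_q\to0$ by Proposition~\ref{prop:elem}(i). So for large $n$ there is $m\in[p,q)$ with $\nu_m\le C_1a_m^2$, where $C_1$ does not depend on $\delta$. Since $s_n^2\ge\e^{2\lambda t_m}\Gamma_{m,n}\ge\e^{2\lambda t_m}\delta$, we also have $s_m/s_n\le a_m/\sqrt\delta$.

Thus, for each $\delta$ and all large $n$, there are $p\le m\le n$ such that
\[
p\ge1/\delta,\qquad\Gamma_{p,n}\le4\delta,\qquad\E|Y^p_m|^2\le C_1a_m^2,\qquad s_m/s_n\le\delta .
\]
Let $\delta=\delta_n$ tend to zero slowly enough for this to remain true. Then $p$ and $m$ are windows. Lemma~\ref{lem:loc}, applied to $p$, gives $\P(X_m=Y^p_m)\to1$. Hence $(W_n)_n$ is tight, while $s_m/s_n\to0$.\qed

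\subsubsection{Proof of Lemma \ref{lem:linear}}

Let $\tilde V_n=\sum_{k=1}^n\gamma_k^2\e^{-2(t_n-t_k)B}$. Since $\e^{-tA}\e^{-tA'}=\e^{-2tB}$ and $\Sigma$ is positive definite, $\tilde V_n\le CV_n$. So $\|V_n^{-1/2}\tilde V_n^{1/2}\|\le C$. Diagonalising $B$ gives
\[
\gamma_k\|\tilde V_n^{-1/2}\e^{-(t_n-t_k)A}\|=\max_{\mu\in\Lambda}w_{n,k}(\mu),
\]
which proves the bound on $G_{n,k}$. With (H4) and Proposition~\ref{prop:elem}(ii), it yields
\begin{equation}\label{eq:G}
\max_k\|G_{n,k}\|\to0,\qquad\sum_{k=1}^n\|G_{n,k}\|^2\le C,\qquad\sum_{k=1}^m\|G_{n,k}\|^2\le C\frac{s_m^2}{s_n^2}\to0 .
\end{equation}
By the same proposition, the contribution of $Y_m$ to $V_n^{-1/2}Z_n$ has norm at most
\[
C|X_m|\max_{\mu\in\Lambda}\frac{\e^{\mu t_m}}{s_n(\mu)}\le\frac{C\,W_n\,s_m}{\sqrt{s_n^2-s_m^2}},
\]
which tends to zero in probability.

It remains to treat $\sum_{k=m+1}^nG_{n,k}Q_k\xi_k$. We use the martingale CLT \citep[Corollary~3.1]{HH} with the Cram\'er--Wold device: the row sums of a square integrable martingale difference array converge in law to $\cn(0,I)$ if the conditional covariances sum to $I+o_{\P}(1)$ and Lindeberg's condition holds.

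By (H3), $\E(\xi_k\xi_k'|\cf_{k-1})\to\Sigma$ in $L^1$. Moreover $Q_k\to I$ uniformly on the window, and $\sum_{k=1}^nG_{n,k}\Sigma G_{n,k}'=I$. By \eqref{eq:G}, the sum of the conditional covariances tends to $I$ in $L^1$. For $\delta>0$, the expected Lindeberg sum is at most
\[
C\sup_k\E\big(|\xi_k|^2\ind{2|\xi_k|\max_j\|G_{n,j}\|>\delta}\big),
\]
which tends to zero by uniform integrability.\qed

\subsubsection{Proof of Lemma \ref{lem:path}}

The hypothesis controls $\omega(a_k)$, whereas the recursion involves $\omega(|Y_k|)$. The idea is that multiplying $\e^{-\lambda t}$ by a factor amounts to delaying it by a time logarithmic in that factor. In Gronwall's inequality, this delay costs only a square root of the factor.

\textbf{Step 1: a scalar inequality.} For $m\le k\le n$, define
\[
y_k=\e^{\lambda t_k}|Y_k|,\qquad
N_k=\sum_{j=m+1}^k\gamma_j\e^{\lambda t_j}\e^{t_jJ}Q_j\xi_j,\qquad
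\ell_k=s_k+\max_{m\le j\le k}|N_j| .
\]
The matrices $\e^{tJ}$ are orthogonal, so Doob's inequality gives $\E\ell_k\le Cs_k$. After multiplication by $\e^{\lambda t_k}$, the noise term in \eqref{eq:duhamel} has the same norm as
\[
\sum_{j=m+1}^k\e^{-(t_k-t_j)(B-\lambda I)}(N_j-N_{j-1}).
\]
In an eigenbasis of $B$, the weights lie in $[0,1]$ and are non-decreasing in $j$. Summation by parts bounds this norm by $2\sqrt d\,\ell_k$. Using \eqref{eq:contr}, $\|Q_j^{\pm1}\|\le2$ and $\|\e^{-tA}\|=\e^{-\lambda t}$ for $t\ge0$, we deduce from \eqref{eq:duhamel} that
\begin{equation}\label{eq:z}
y_k\le z_k:=C_0(y_m+\ell_k)+C_0\sum_{i=m+1}^k\gamma_i\,\bar\omega(|Y_{i-1}|)\,y_{i-1}.
\end{equation}
The sequence $(z_k)_k$ is non-decreasing, $z_k\ge s_k$, and $z_m\le C_0W_ns_m$.

\textbf{Step 2: the delay.} Fix $m\le j\le k\le n$ and put
\[
F(t)=\tfrac12s_j\e^{-\lambda t},\qquad\tau=\frac1\lambda\log\frac{4z_k}{s_j}>0 .
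\]
For $j<i\le k$ and $t\in[t_{i-1},t_i]$, the bound $\e^{\lambda\gamma_i}\le2$ gives
\[
|Y_{i-1}|\le2z_k\e^{-\lambda t}=F(t-\tau)\qquad\text{and}\qquad F(t)\le a_i .
\]
Since $\bar\omega\le\varepsilon$, it follows that
\[
\sum_{i=j+1}^k\gamma_i\bar\omega(|Y_{i-1}|)\le\int_{t_j-\tau}^{t_k-\tau}\bar\omega(F(t))\,dt\le\varepsilon\tau+\sum_{i=j+1}^k\gamma_i\omega(a_i).
\]
By Proposition~\ref{prop:elem}(iv), the last sum is at most $2\log_2(2s_k/s_j)\sup_{i>m}D_i(\lambda)$. As $s_k\le z_k$ and $m\to\infty$, this is at most $\varepsilon\tau$ once $n$ exceeds a deterministic rank, uniformly in $j$ and $k$. Since $2C_0\varepsilon=\lambda/2$, we obtain
\begin{equation}\label{eq:E}
E_{j,k}:=\exp\Big(C_0\sum_{i=j+1}^k\gamma_i\bar\omega(|Y_{i-1}|)\Big)\le\e^{\lambda\tau/2}=2\sqrt{z_k/s_j}.
\end{equation}

\textbf{Step 3: conclusion.} By \eqref{eq:z},
\[
z_i\le\big(1+C_0\gamma_i\bar\omega(|Y_{i-1}|)\big)z_{i-1}+C_0(\ell_i-\ell_{i-1}).
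\]
Iterating gives $z_k\le z_mE_{m,k}+C_0\sum_{j=m+1}^k(\ell_j-\ell_{j-1})E_{j,k}$. We insert \eqref{eq:E} and divide by $\sqrt{z_k}$:
\[
\sqrt{z_k}\le2C_0\big(W_n\sqrt{s_m}+H_k\big),\qquad H_k:=\sum_{j=m+1}^k\frac{\ell_j-\ell_{j-1}}{\sqrt{s_j}} .
\]
As $|Y_{k-1}|\le2a_kz_k/s_k$, this is the required pathwise bound. Finally, summation by parts and $\E\ell_j\le Cs_j$ give
\[
\E H_k\le C\sqrt{s_k}+C\sum_{j=m+1}^{k-1}s_j\big(s_j^{-1/2}-s_{j+1}^{-1/2}\big)\le2C\sqrt{s_k},
\]
because each term of the sum is at most $\sqrt{s_{j+1}}-\sqrt{s_j}$.\qed

\subsubsection{Proof of Lemma \ref{lem:rest}}

We have $\phi(cr)\le\max(1,c)^{b/2}\phi(r)$ for all $c\ge0$. Since $s_m\le s_k$, Lemma~\ref{lem:path} yields
\begin{equation}\label{eq:three}
\phi(|Y_{k-1}|)\le C\phi(a_k)\Big(1+W_n^b\sqrt{s_m/s_k}+(H_k/\sqrt{s_k})^b\Big).
\end{equation}
Split the indices $m<k\le n$ into the blocks $I_p=\{k:2^{-p-1}<s_k/s_n\le2^{-p}\}$, $p\ge0$. We ignore empty blocks and write $k_p=\max I_p$. The sequence $(D_k(\mu))_k$ is bounded, so Proposition~\ref{prop:elem}(ii) gives
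\[
d_p:=\sum_{k\in I_p}w_{n,k}(\mu)\phi(a_k)\le D_{k_p}(\mu)\frac{s_{k_p}(\mu)}{s_n(\mu)}\le C2^{-p}.
\]
Also $d_p\le D_n(\mu)$.

We bound the contributions of the three terms of \eqref{eq:three} to $R_n(\mu)$. The first is at most $CD_n(\mu)$, which tends to zero. The second is at most
\[
CW_n^b\sqrt{s_m/s_n}\sum_p2^{p/2}d_p\le CW_n^b\sqrt{s_m/s_n},
\]
which tends to zero in probability by Lemma~\ref{lem:window}. The third is at most $C\Theta_n$, where $\Theta_n=\sum_pd_p(H_{k_p}/\sqrt{s_{k_p}})^b$. By subadditivity of $x\mapsto x^{1/b}$,
\[
\E\,\Theta_n^{1/b}\le C\sum_pd_p^{1/b}\le C\sum_{p\ge0}\min\big(D_n(\mu),C2^{-p}\big)^{1/b}.
\]
This tends to zero by dominated convergence.\qed

\section{Conclusion}

For a symmetric Jacobian and a given modulus of differentiability, (H4) and (H5) describe exactly the gains for which all consistent randomly truncated algorithms with noise as in (H3) are asymptotically normal. Monotonicity, square summability and regular decay of the gains play no role. The necessity statement concerns the whole smoothness class: a particular function, for instance a linear one, may satisfy the CLT without (H5). For diagonalisable Jacobians with non-real eigenvalues we have proved sufficiency only. Jordan blocks and Markovian noise are not treated.

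\appendix

\section{Some elementary results on gain sequences}

We shall use the following form of Toeplitz's lemma. For $c>0$, the weights $\gamma_k\e^{-c(t_n-t_k)}$, $k\le n$, have bounded sums and tend to zero for fixed $k$. Hence $\sum_{k\le n}\gamma_k\e^{-c(t_n-t_k)}x_k\to0$ whenever $x_k\to0$. We also note that
\begin{equation}\label{eq:Dl}
D_n(\lambda)=\sum_{k=1}^n\gamma_k\frac{s_k}{s_n}\,\omega(a_k).
\end{equation}

\begin{prop}\label{prop:elem}
Let $\mu\in\Lambda$ and $1\le j\le n$.
\begin{enumerate}
\item[(i)] $a_n\to0$.
\item[(ii)] $s_n(\mu)^2-s_j(\mu)^2\ge\e^{2(\mu-\lambda)t_j}(s_n^2-s_j^2)$, and $s_j(\mu)/s_n(\mu)\le s_j/s_n$.
\item[(iii)] $\max_kw_{n,k}(\mu)\to0$ if and only if $s_n(\mu)\to\infty$ and $w_{n,n}(\mu)\to0$. The last condition always holds for non-increasing gains.
\item[(iv)] $\sum_{i=j+1}^n\gamma_i\omega(a_i)\le2\log_2(2s_n/s_j)\,\sup_{i>j}D_i(\lambda)$.
\end{enumerate}
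\end{prop}

\begin{proof}
(i) Apply Toeplitz's lemma with $c=2\lambda$ and $x_k=\gamma_k$.

(ii) The first inequality holds term by term. The second follows from it and from $s_j(\mu)^2\le\e^{2(\mu-\lambda)t_j}s_j^2$.

(iii) We have $w_{n,k}(\mu)\le w_{k,k}(\mu)$. For fixed $k$, $w_{n,k}(\mu)\to0$ exactly when $s_n(\mu)\to\infty$. This gives the equivalence. For non-increasing gains and any fixed $p$, keeping the last $p$ terms of $s_n(\mu)^2$ gives $\liminf w_{n,n}(\mu)^{-2}\ge p$.

(iv) Group the indices $j<i\le n$ according to the integer part of $\log_2(s_i/s_j)$. There are at most $\log_2(2s_n/s_j)$ groups. By \eqref{eq:Dl}, a group with last index $q$ contributes at most $2D_q(\lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diff}]
Note that $\gamma_n/a_n=w_{n,n}(\lambda)$, so the last assertion follows from Proposition~\ref{prop:elem}(iii).

Assume \eqref{eq:U}. There is $\theta>1$ such that $s(t+T)\ge\theta s(t)$ for large $t$. Iterating gives $s_k/s_n\le C\e^{-c(t_n-t_k)}$ for some $c>0$ and all $k\le n$. Hence $s_n\to\infty$, and $D_n(\lambda)\to0$ for every modulus, by \eqref{eq:Dl} and Toeplitz's lemma. So (H4) and (H5) hold for $\lambda$. For $\mu\in\Lambda$ and large $n$, keeping the terms with $t_k>t_n-T$ gives
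\[
s_n(\mu)^2\ge\e^{2(\mu-\lambda)(t_n-T)}(1-\theta^{-2})s_n^2 .
\]
Thus $w_{n,k}(\mu)\le Cw_{n,k}(\lambda)$, and both hypotheses hold for $\mu$.

Conversely, the first condition in \eqref{eq:U} is part of (H4). Suppose that the second fails. For each integer $p\ge1$ there are arbitrarily large $t$ with $s(t+p+1)\le2s(t)$. Choose such a $t$, large enough that the last index $n_p$ with $t_{n_p}\le t+p+1$ satisfies $t_{n_p}\ge t+p$. For $t<t_k\le t_{n_p}$ we have $s_k\ge s_{n_p}/2$ and $a_k\ge a_{n_p}/2$. By \eqref{eq:Dl},
\[
D_{n_p}(\lambda)\ge\tfrac p2\,\omega(a_{n_p}/2).
\]
The function $\omega(r)=\sup_pp^{-1}\min(1,r/a_{n_p})$ is a modulus with $\beta=1$. For this modulus $D_{n_p}(\lambda)\ge1/4$, so (H5) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
For $\mu=\theta\lambda$ and $R>0$, a change of variable gives
\begin{equation}\label{eq:cv}
\int_\tau^\infty\e^{\mu t}\phi(R\e^{-\lambda t})\,dt=\frac{R^\theta}{\lambda}\int_0^{R\e^{-\lambda\tau}}\frac{\omega(r)}{r^\theta}\,dr .
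\end{equation}

\textbf{Step 1: the integral converges.} Assume (H4), and let $\mu=\theta\lambda\in\Lambda$, so that $1\le\theta\le\kappa$. Consider a non-empty block $\{k:2^p\le s_k<2^{p+1}\}$, with first index $j$. For $k$ in this block and $t\in[t_{k-1},t_k]$, we have $a_k\le2^{p+1}\e^{-\lambda t}$. By \eqref{eq:cv}, the sum of $\gamma_k\e^{\mu t_k}\phi(a_k)$ over the block is at most
\[
C2^{p\theta}\int_0^{Ca_j}\omega(r)r^{-\theta}dr=o(2^{p\theta})\qquad(p\to\infty).
\]
Summing over the blocks gives $s_n(\mu)D_n(\mu)=o(s_n^\theta)$.

Since $(a_k)_k$ is bounded, splitting the sum $s_n^2$ at any real time $t$ gives
\[
s_n^2\le C\e^{2\lambda t}+\e^{-2(\mu-\lambda)t}s_n(\mu)^2 .
\]
The choice $\e^{\mu t}=s_n(\mu)$ shows that $s_n^\theta\le Cs_n(\mu)$. Hence $D_n(\mu)\to0$.

\textbf{Step 2: the integral diverges.} Let $\mu=\kappa\lambda$ and $\gamma_1=1$. We build the gains in stages. Suppose that before stage $p$ they are defined up to index $j$. By \eqref{eq:cv}, there is $T$ such that
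\[
\int_{t_j}^{t_j+T}\e^{\mu t}\phi(s_j\e^{-\lambda t})\,dt\ge2s_j(\mu).
\]
Stage $p$ consists of $\lceil g^{-3/2}\rceil$ gains equal to $g$. For small $g$ it contains the index $n=j+\lfloor T/g\rfloor$. As $g\to0$, we have $s_n(\mu)\to s_j(\mu)$. Since $a_k\ge s_j\e^{-\lambda t_k}$ for $k\ge j$, convergence of Riemann sums gives $\liminf_{g\to0}D_n(\mu)\ge2$.

Choose $g\le\min(\gamma_j,4^{-p})$ so small that $n$ lies in the stage, $D_n(\mu)\ge1$ and $g\,\e^{\lambda/\sqrt g}\ge p$. The stage adds at least $1$ to $\sum\gamma_k$ and at most $2^{1-p}$ to $\sum\gamma_k^2$, and it ends with $s_k\ge p$. The resulting gains are non-increasing and square summable. They satisfy \eqref{eq:gains}, and (H4) by Proposition~\ref{prop:elem}(iii), but not (H5).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chen(2002)]{Chen}
H.-F. Chen. \emph{Stochastic Approximation and Its Applications}. Kluwer, 2002.

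\bibitem[Chen and Zhu(1986)]{CZ}
H.-F. Chen and Y.-M. Zhu. Stochastic approximation procedures with randomly varying truncations. \emph{Scientia Sinica Ser. A}, 29:914--926, 1986.

\bibitem[Fort(2015)]{Fort}
G. Fort. Central limit theorems for stochastic approximation with controlled Markov chain dynamics. \emph{ESAIM Probab. Stat.}, 19:60--80, 2015. arXiv:1309.3116.

\bibitem[Hall and Heyde(1980)]{HH}
P. Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem[Lelong(2008)]{Lelong08}
J. Lelong. Almost sure convergence of randomly truncated stochastic algorithms under verifiable conditions. \emph{Statist. Probab. Lett.}, 78:2632--2636, 2008.

\bibitem[Lelong(2010)]{Lelong}
J. Lelong. Asymptotic normality of randomly truncated stochastic algorithms. arXiv:1003.4183, 2010.

\bibitem[Li et~al.(2022)]{LXY}
T. Li, T. Xiao and G. Yang. Revisiting the central limit theorems for the SGD-type methods. arXiv:2207.11755, 2022.

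\bibitem[Major and R\'ev\'esz(1973)]{MR}
P. Major and P. R\'ev\'esz. A limit theorem for the Robbins--Monro approximation. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 27:79--86, 1973.

\bibitem[Renlund(2011)]{Renlund}
H. Renlund. Limit theorems for stochastic approximation algorithms. arXiv:1102.4741, 2011.

\bibitem[Robbins and Monro(1951)]{RM}
H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22:400--407, 1951.

\bibitem[Sharia and Zhong(2017)]{SZ}
T. Sharia and L. Zhong. Asymptotic behaviour of truncated stochastic approximation procedures. \emph{Math. Methods Statist.}, 26:37--54, 2017.

\bibitem[Sternberg(1957)]{Sternberg}
S. Sternberg. Local contractions and a theorem of Poincar\'e. \emph{Amer. J. Math.}, 79:809--824, 1957.

\bibitem[Zhang(2016)]{Zhang}
L.-X. Zhang. Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. \emph{Ann. Appl. Probab.}, 26:3630--3658, 2016. arXiv:1602.05708.

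\end{thebibliography}

\end{document}
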